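\documentclass[10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Convergence Proof for Quantized Distributed Estimation via Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-stage running average algorithm of Zhu, Soh and Xie, which computes a sample mean over a strongly connected directed network from quantized messages. We give a short, self-contained proof of its mean square and almost sure convergence under the original step-size condition. The partial sums of either stage obey a stable recursion with bounded input. This gives one pathwise inequality, from which both results follow. The quantization errors need only be bounded martingale differences. When the denominators in the algorithm are bounded away from zero, as the original analysis assumes, we recover the original bounds and improve the mean square error after $K$ steps from $O(\log K/K)$ to $O(1/K)$. An almost sure error of $O(\sqrt{\log\log K/K})$ holds whenever the denominators are nonzero.
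\end{abstract}

\section{Introduction}
A basic task for a sensor network without a fusion center is to make the mean of its measurements known to every node. Linear consensus iterations meet two obstacles in this task. Messages are quantized, so that the states keep fluctuating. Links may be directed, so that the iteration preserves a weighted mean instead of the sample mean.

Zhu, Soh and Xie \cite{ZSX} overcame both with a two-stage algorithm. The first stage learns the weights, the second compensates for them, and each reports the running average of its states. Their main result \cite[Theorems~4 and~5]{ZSX} is that the output converges to the sample mean in mean square and almost surely, at explicit rates. The purpose of this paper is to give a simpler proof of that result.

\subsection{Related work}
Consensus with probabilistic quantization was studied in \cite{ACR}. Fang and Li \cite{FL} showed that averaging the states over time recovers the exact mean, in mean square, on undirected graphs. Compensation by an estimated left eigenvector is due to Priolo \emph{et al.} \cite{PGMS}. The algorithm of \cite{ZSX} combines these ideas. Later papers consider additive quantization models \cite{ZhuCDC,ZhuAut} and a least squares variant \cite{ZhuTSP}. We know these three only through their abstracts, and we compare our proof with that of \cite{ZSX}, the shortest earlier one known to us.

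That proof occupies eight appendices. It expands the states in matrix powers, splits the final error into four terms, and estimates each term once in mean square and once almost surely. It imports a bound on powers of nondiagonalizable matrices, the three series theorem for random vectors, and a vector law of the iterated logarithm.

Our tools have well-known precedents. Reducing an averaged iterate to a noise sum plus a remainder is standard in stochastic approximation \cite{PJ}; see in particular the telescope identity of \cite[Sec.~5.1.1]{MLWBJ}. Lemma~\ref{lem:lil} below is a form of the classical upper law of the iterated logarithm \cite{Stout}, and we prove it by the usual peeling argument, as presented in \cite{HRMS}. The conservation of the weighted mean, the first-stage case of Lemma~\ref{lem:sum}, and the Cauchy--Schwarz step \eqref{eq:target} have counterparts in \cite[(8), (11), Lemma~4]{ZSX}.

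\subsection{Summary of contributions}
Firstly, we sum the recursion before solving it. The correction terms then telescope and never have to be estimated. One deterministic lemma covers both stages and bounds the final error by unweighted sums of quantization errors. The mean square result follows from Minkowski's inequality, and all almost sure cases follow from one tail lemma. No result of \cite{ZSX}, no eigenvalue estimate and none of the three imported theorems is used.

Secondly, the shorter argument gives more. The errors may be bounded martingale differences instead of being independent. Under the lower bound on the denominators assumed in \cite{ZSX}, the factor $\log K$ disappears from the mean square rate and from the worst-case almost sure rate. For the latter, nonzero denominators suffice.

Section~\ref{sec:problem} gives the model and two lemmas, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} proves convergence. Section~\ref{sec:compare} checks the constants and conventions against \cite{ZSX}, and Section~\ref{sec:concl} concludes.

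\emph{Notation:} We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and freely use $\|\mb{B}\mb{C}\|_F\le\|\mb{B}\|_2\|\mb{C}\|_F$. The vector of ones is $\mb{1}$. For a random sequence $\bxi(t)$, the symbols $\E_t$ and $\Cov_t$ denote mean and covariance conditional on $\bxi(0),\dots,\bxi(t-1)$. We use the nondecreasing function
\[
\phi(r)\triangleq\begin{cases}\sqrt{2r\log\log r},& r\ge e,\\ 0,& 0\le r<e.\end{cases}
\]

\section{Problem formulation}\label{sec:problem}
Each of $n\ge2$ nodes holds a measurement $y_i$ and seeks $\hat\theta\triangleq n^{-1}\sum_i y_i$. As in the bounds of \cite{ZSX}, the vector $\mb{y}$ is treated as fixed. Let $a_{ij}>0$ if node $i$ receives from node $j\ne i$, and $a_{ij}=0$ otherwise. Put $d_i\triangleq\sum_j a_{ij}$ and $\mb{L}\triangleq\operatorname{diag}(d_i)-[a_{ij}]$.

\emph{Assumption 1:} The graph is strongly connected, and the step size satisfies $0<\alpha<1/\max_i d_i$.

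\subsection{Probabilistic quantization}
The quantizer $\mathcal{Q}$ rounds $x$ at random to one of the two adjacent multiples of $\Delta>0$, with probabilities chosen so that $\E\{\mathcal{Q}(x)\}=x$. The error is at most $\Delta$ in modulus and has variance at most $\Delta^2/4$. Vectors and matrices are quantized entry by entry.

\subsection{Preliminaries}
By Assumption~1, $\mb{P}\triangleq\mb{I}-\alpha\mb{L}$ is row stochastic and irreducible, with positive diagonal. We recall the textbook argument that its powers converge. All entries of $\mb{P}^{n-1}$ are at least some $\delta>0$, so this matrix shrinks the gap between the largest and smallest entries of a vector by a factor $1-\delta$ or better. Moreover, $\mb{P}$ never raises the largest entry or lowers the smallest. Hence column $j$ of $\mb{P}^k$ converges geometrically to $\omega_j\mb{1}$ for some $\omega_j\ge\delta$.

Denote the limit by $\mb{J}\triangleq\mb{1}\bom^T$. It satisfies $\mb{J}\mb{P}=\mb{P}\mb{J}=\mb{J}^2=\mb{J}$, so $\bom^T\mb{L}=\mb{0}$ and $\bom^T\mb{1}=1$. With $\bPi\triangleq\mb{I}-\mb{J}$ and $\mb{Q}\triangleq\mb{P}-\mb{J}$, we have $\bPi\mb{P}=\mb{Q}=\mb{Q}\bPi$ and $\mb{Q}^k=\mb{P}^k-\mb{J}$ for $k\ge1$. Set
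\[
p\triangleq\|\bPi\|_2\ge1,\qquad \gamma\triangleq\sum_{k\ge1}\|\mb{Q}^k\|_2<\infty .
\]

The first lemma is deterministic and contains all that we need about the dynamics.

\begin{lemma}\label{lem:sum}
Let Assumption~1 hold, and let the $n\times m$ matrices $\mb{X}(t),\mb{S}(t),\mb{W}(t)$ satisfy $\mb{X}(0)=\mb{S}(0)$ and
\begin{multline}\label{eq:rec}
\mb{X}(t+1)+\mb{W}(t)\\
=\mb{P}\bigl[\mb{X}(t)+\mb{S}(t+1)-\mb{S}(t)+\mb{W}(t)\bigr]
\end{multline}
for $t\ge0$. If $\|\mb{S}(t+1)+\mb{W}(t)\|_F\le B$ for all $t\ge0$, then
\begin{equation}\label{eq:sum}
\sum_{t=1}^{K}\mb{X}(t)=\mb{J}\sum_{t=1}^{K}\mb{S}(t)-\bPi\sum_{t=0}^{K-1}\mb{W}(t)+\mb{R}(K)
\end{equation}
with $\|\mb{R}(K)\|_F\le\gamma B$ for all $K\ge1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

The second lemma is needed only for the almost sure results. It treats bounded and unbounded total variance together.

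\begin{lemma}\label{lem:lil}
Let $\bxi(t)\in\mathbb{R}^n$ satisfy $\E_t\{\bxi(t)\}=\mb{0}$ and $\|\bxi(t)\|\le D$ for a constant $D$. Let $r_K\ge\lambda_{\max}(\sum_{t<K}\Cov_t(\bxi(t)))$. For each $\beta>1$, there is an a.s.\ finite random variable $C$ such that
\[
\Bigl\|\sum_{t<K}\bxi(t)\Bigr\|\le\beta\phi(r_K)+C,\quad\forall K\ge1 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lil}.
\end{IEEEproof}

\section{The two-stage running average algorithm}\label{sec:alg}
We state the algorithm in the form analyzed in \cite[Sec.~IV]{ZSX}, where both stages start at time $0$. Other initializations are covered in Section~\ref{sec:start}.

\subsection{Estimation of the left eigenvector $\bom$}
Node $i$ stores row $i$ of a matrix $\mb{Z}(t)$. Starting from $\mb{Z}(0)=\mb{I}$, the nodes compute
\begin{equation}\label{eq:Z}
\mb{Z}(t+1)=\mb{Z}(t)-\alpha\mb{L}\,\mathcal{Q}(\mb{Z}(t)).
\end{equation}
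The diagonal entry $\bar z_{ii}(K)$ of $\bar{\mb{Z}}(K)\triangleq K^{-1}\sum_{t=1}^K\mb{Z}(t)$ is the estimate of $\omega_i$ at node $i$.

\subsection{Estimation of the sample mean $\hat\theta$}
Put $\mb{s}(0)\triangleq\mb{y}$ and $s_i(t)\triangleq y_i/(n\bar z_{ii}(t))$ for $t\ge1$. The correction term of \cite[(7)]{ZSX} is $\beps(t)=\mb{s}(t+1)-\mb{s}(t)$. Starting from $\mb{x}(0)=\mb{y}$, the nodes form $\hat{\mb{x}}(t)\triangleq\mb{x}(t)+\beps(t)$ and compute
\begin{equation}\label{eq:x}
\mb{x}(t+1)=\hat{\mb{x}}(t)-\alpha\mb{L}\,\mathcal{Q}(\hat{\mb{x}}(t)).
\end{equation}
The output is the running average of $\mb{x}(t)$, and its error is
\[
\mb{e}(K)\triangleq\frac1K\sum_{t=1}^K\mb{x}(t)-\hat\theta\mb{1}.
\]

\subsection{Assumptions on the errors and denominators}
Write $\mb{U}(t)\triangleq\mathcal{Q}(\mb{Z}(t))-\mb{Z}(t)$, with rows $\mb{u}_i^T(t)$, and $\mb{v}(t)\triangleq\mathcal{Q}(\hat{\mb{x}}(t))-\hat{\mb{x}}(t)$. Their partial sums are
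\[
\mb{M}_K\triangleq\sum_{t=0}^{K-1}\mb{U}(t),\qquad \mb{m}_K\triangleq\sum_{t=0}^{K-1}\mb{v}(t).
\]

\emph{Assumption 2:} In each of the sequences $\{\mb{U}(t)\}$ and $\{\mb{v}(t)\}$, every entry is at most $\Delta$ in modulus and, given the past of that sequence, has mean zero and variance at most $\Delta^2/4$.

This holds under the independence hypothesis of \cite{ZSX}, in which case $\Cov_t$ is the ordinary covariance. It also holds whenever each rounding uses fresh randomness. We assume nothing about the joint law of the two sequences.

\emph{Assumption 3:} There is a constant $0<\eta<1$ such that, a.s.,
\begin{equation}\label{eq:eta}
|\bar z_{ii}(t)|\ge\eta\,\omega_i,\quad\forall i,\ \forall t\ge1 .
\end{equation}

This condition, without the modulus, is imposed in \cite{ZSX} after Theorem~3 and is in force for Theorems~4 and~5 there. We write $y''\triangleq\max_i|y_i|/\omega_i$ as in \cite{ZSX}, and $h\triangleq y''/\eta$.

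\section{Convergence analysis}\label{sec:analysis}
We apply Lemma~\ref{lem:sum} to each stage in turn. Probability enters only after the two estimates have been combined.

\subsection{Analysis of the first stage}
Since $\alpha\mb{L}=\mb{I}-\mb{P}$, the update \eqref{eq:Z} is \eqref{eq:rec} with $(\mb{X},\mb{S},\mb{W})=(\mb{Z},\mb{I},\mb{U})$. Hence, with $b_1\triangleq\gamma(\sqrt n+n\Delta)$,
\begin{equation}\label{eq:stage1}
\|\bar{\mb{Z}}(t)-\mb{J}\|_F\le\frac{p\|\mb{M}_t\|_F+b_1}{t},\quad\forall t\ge1 .
\end{equation}

\subsection{Analysis of the second stage}
Likewise, \eqref{eq:x} is \eqref{eq:rec} with $(\mb{X},\mb{S},\mb{W})=(\mb{x},\mb{s},\mb{v})$. If \eqref{eq:eta} holds, then $\|\mb{s}(t)\|\le h/\sqrt n$ for $t\ge1$, and so
\begin{equation}\label{eq:stage2}
K\mb{e}(K)=\sum_{t=1}^K\bigl(\mb{J}\mb{s}(t)-\hat\theta\mb{1}\bigr)-\bPi\mb{m}_K+\mb{R}(K),
\end{equation}
where $\|\mb{R}(K)\|\le b_2\triangleq\gamma(h/\sqrt n+\sqrt n\Delta)$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality,
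\begin{align}
\|\mb{J}\mb{s}(t)-\hat\theta\mb{1}\|
&=\frac1{\sqrt n}\Bigl|\sum_{i=1}^n\frac{y_i}{\bar z_{ii}(t)}\bigl(\omega_i-\bar z_{ii}(t)\bigr)\Bigr|\notag\\
&\le h\,\|\bar{\mb{Z}}(t)-\mb{J}\|_F.\label{eq:target}
\end{align}
Combining \eqref{eq:stage1}--\eqref{eq:target} proves the following inequality.

\begin{lemma}\label{lem:path}
Under Assumptions~1 and~2, on every sample path satisfying \eqref{eq:eta} and for all $K\ge1$,
\begin{equation}\label{eq:master}
K\|\mb{e}(K)\|\le p\|\mb{m}_K\|+b_2+h\sum_{t=1}^K\frac{p\|\mb{M}_t\|_F+b_1}{t}.
\end{equation}
\end{lemma}

\subsubsection{Mean square performance}
Errors at different times are orthogonal by Assumption~2, so
\[
\E\{\|\mb{m}_K\|^2\}\le\frac{n\Delta^2K}{4},\qquad
\E\{\|\mb{M}_t\|_F^2\}\le\frac{n^2\Delta^2t}{4}.
\]
Apply Minkowski's inequality in $L^2$ to \eqref{eq:master}, and use $\sum_{t\le K}t^{-1/2}\le2\sqrt K$ and $\sum_{t\le K}t^{-1}\le1+\log K$. This proves the first half of the main result.

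\begin{theorem}\label{thm:ms}
Under Assumptions~1--3, for all $K\ge1$,
\begin{multline*}
\bigl(\E\{\|\mb{e}(K)\|^2\}\bigr)^{1/2}\le\frac{p\Delta(\sqrt n/2+nh)}{\sqrt K}\\
+\frac{b_2+hb_1(1+\log K)}{K}.
\end{multline*}
In particular, $\E\{\|\mb{e}(K)\|^2\}=O(1/K)$.
\end{theorem}

\begin{remark}
The order $1/K$ is exact if, in addition, $\Cov(\mb{v}(t))\succeq\sigma^2\mb{I}$ for all $t$ and some $\sigma>0$. Indeed, then $\E\{\|\bPi\mb{m}_K\|^2\}\ge K\sigma^2p^2$. Multiplying \eqref{eq:stage2} by $\bPi$ removes the sum and gives $K(\E\{\|\mb{e}(K)\|^2\})^{1/2}\ge\sigma\sqrt K-b_2$.
\end{remark}

\subsubsection{Almost sure performance}
Define the nondecreasing sequences
\begin{align*}
r_K^{\mb{U}}&\triangleq\max_i\lambda_{\max}\Bigl(\sum_{t<K}\Cov_t(\mb{u}_i(t))\Bigr),\\
r_K^{\mb{v}}&\triangleq\lambda_{\max}\Bigl(\sum_{t<K}\Cov_t(\mb{v}(t))\Bigr).
\end{align*}
For independent errors, they are the sequences so named in \cite{ZSX}. Inserting Lemma~\ref{lem:lil} into \eqref{eq:master} gives the second half of the main result.

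\begin{theorem}\label{thm:as}
Let Assumptions~1 and~2 hold, and suppose that a.s.\ no $\bar z_{ii}(t)$ is zero. Then a.s.\ \eqref{eq:eta} holds for some $\eta\in(0,1)$, which may depend on the path. For any such $\eta$ and any $\beta>1$, there is an a.s.\ finite $C$ such that, for all $K\ge1$,
\begin{multline}\label{eq:as}
K\|\mb{e}(K)\|\le\beta p\Bigl[\phi(r_K^{\mb{v}})+\sqrt n\,h\sum_{t=1}^K\frac{\phi(r_t^{\mb{U}})}{t}\Bigr]\\
+C(1+\log K).
\end{multline}
In particular, $\|\mb{e}(K)\|=O(\sqrt{\log\log K/K})$ a.s.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:as}.
\end{IEEEproof}

\begin{table*}[t]
\caption{Almost sure bounds on $K\|\mb{e}(K)\|$, up to a factor $1+o(1)$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll||l|l}
\hline\hline
$r_K^{\mb{v}}$ & $r_K^{\mb{U}}$ & This paper, with $g=\sqrt n\,hp$ & \cite[Table~I]{ZSX}, with $\Gamma=\sqrt2\mu\varpi/(n\eta^2)$\\
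\hline
bounded & bounded & $g\,c_{\mb{U}}\log K$ & $\Gamma\log K$\\
bounded & unbounded & $g\,\phi(r_K^{\mb{U}})\log K$ & $\sqrt2\,\eta^{-2}\varpi p\,\phi(r_K^{\mb{U}})\log K$\\
unbounded & bounded & $p\,\phi(r_K^{\mb{v}})+g\,c_{\mb{U}}\log K$ & $(\sqrt2p+\Gamma)\max\{\phi(r_K^{\mb{v}})/\sqrt2,\ \log K\}$\\
unbounded & unbounded & $p\,\phi(r_K^{\mb{v}})+g\,\phi(r_K^{\mb{U}})\log K$ & $\eta^{-2}(1+\sqrt2\varpi)\,p\max\{\phi(r_K^{\mb{v}}),\ \phi(r_K^{\mb{U}})\log K\}$\\
\hline\hline
\end{tabular}
\end{table*}

\section{Comparison with the original results}\label{sec:compare}

\subsection{Rates and constants}
Theorem~4 of \cite{ZSX} bounds the mean square error, for large $K$, by a multiple of $\log K/K$. Its coefficient is positive when $\mb{y}\ne\mb{0}$, which holds a.s.\ for the Gaussian measurements considered there. Theorem~\ref{thm:ms} therefore implies that bound.

Theorem~5 of \cite{ZSX} gives the four bounds in the last column of Table~\ref{tab}. They are written there in terms of $\tilde{\mb{L}}=(\mb{I}-\mb{Q})^{-1}\mb{L}$. Since $(\mb{I}-\mb{Q})\bPi=\alpha\mb{L}$, we have replaced $\alpha\|\tilde{\mb{L}}\|_2$ by $p$. The constants $\varpi$ and $\mu$ of \cite{ZSX} are defined as sums of nonnegative terms, and keeping one term of each gives
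\begin{equation}\label{eq:const}
\varpi\ge\sqrt n\,y'',\qquad \mu\ge np\,c_{\mb{U}} .
\end{equation}

Here $c_{\mb{U}}$ is an upper bound on the partial sums of the $\mb{u}_i(t)$ when $r_K^{\mb{U}}$ is bounded. Only its existence is asserted in \cite{ZSX}, and the argument there yields a value that depends on the path. We use the admissible, though not smallest, choice
\begin{equation}\label{eq:cU}
c_{\mb{U}}\triangleq1+b_1+\sup_{K}\max_i\Bigl\|\sum_{t<K}\mb{u}_i(t)\Bigr\| .
\end{equation}

\begin{corollary}\label{cor}
Let Assumptions~1--3 hold, let $\mb{y}\ne\mb{0}$, and define $c_{\mb{U}}$ by \eqref{eq:cU}. Then the bounds in the third column of Table~\ref{tab} hold a.s., and each is at most the corresponding bound of \cite{ZSX}.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Initial values and starting points}\label{sec:start}
Two ways of securing Assumption~3 are suggested in \cite{ZSX}. The next remarks justify both under Assumptions~1 and~2. They are not needed for the results above.

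\begin{remark}
One may start from $\mb{Z}(0)=n^\kappa\mb{I}$ and divide the estimates by $n^\kappa$. This replaces $\Delta$ by $\Delta n^{-\kappa}$ in the first stage. By \eqref{eq:sum} and the formula \eqref{eq:R} for the remainder, the rescaled average satisfies
\[
\Bigl\|\bar{\mb{Z}}(t)-\frac1t\sum_{k=1}^t\mb{P}^k\Bigr\|_F\le(p+\gamma)n^{1-\kappa}\Delta .
\]
The entries $[\mb{P}^k]_{ii}$ are positive and tend to $\omega_i>0$, so they have a positive infimum. Thus Assumption~3 holds for every sufficiently large $\kappa$.
\end{remark}

\begin{remark}
One may also delay the second stage until a possibly random time $t_0$ from which the inequality in \eqref{eq:eta} holds. Counting its steps from that time, we have $s_i(t)=y_i/(n\bar z_{ii}(t_0+t))$. At most $t_0$ of the indices $t_0+1,\dots,t_0+K$ exceed $K$, and the right side of \eqref{eq:stage1} is at most $pn\Delta+b_1$. Hence \eqref{eq:master} holds with $b_2$ increased by $ht_0(pn\Delta+b_1)$. The almost sure bounds are thus retained if $t_0<\infty$ a.s., and the leading term in Theorem~\ref{thm:ms} is retained if $\E\{t_0^2\}<\infty$.

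Both conditions hold for the first time $t_\eta$ from which $\bar z_{ii}(t)\ge\eta\omega_i$ remains true for all $i$, where $0<\eta<1$ is arbitrary. Indeed, by \eqref{eq:stage1}, a violation at time $t$ forces $p\|\mb{M}_t\|_F+b_1>(1-\eta)t\min_i\omega_i$. By Azuma's inequality \cite{Azuma}, each entry of $\mb{M}_t$ exceeds $a>0$ in modulus with probability at most $2e^{-a^2/(2t\Delta^2)}$. So $t_\eta$ has an exponential tail. This time depends on the future, however, and the nodes cannot in general detect it.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have reduced the convergence analysis of the algorithm of \cite{ZSX} to the pathwise inequality \eqref{eq:master}. Under Assumptions~1--3, it recovers the original bounds and gives a mean square error of $O(1/K)$ and an almost sure error of $O(\sqrt{\log\log K/K})$. The summation relies on $\mb{P}$ being fixed, so time-varying graphs would need a further idea.

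\appendices

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
Multiplying \eqref{eq:rec} by $\mb{J}$ shows that $\mb{J}(\mb{X}(t)-\mb{S}(t))$ is constant in $t$, and hence zero. Thus \eqref{eq:sum} holds with $\mb{R}(K)=\bPi\mb{T}(K)$, where
\[
\mb{T}(K)\triangleq\sum_{t=0}^{K-1}\bigl[\mb{X}(t+1)+\mb{W}(t)\bigr].
\]
Now sum \eqref{eq:rec} over $t=0,\dots,K$. The terms in $\mb{S}$ telescope, and $\mb{S}(0)$ cancels $\mb{X}(0)$, leaving
\[
\mb{T}(K+1)=\mb{P}\bigl[\mb{T}(K)+\mb{S}(K+1)+\mb{W}(K)\bigr].
\]
Since $\bPi\mb{P}=\mb{Q}=\mb{Q}\bPi$, multiplication by $\bPi$ gives
\[
\mb{R}(K+1)=\mb{Q}\bigl[\mb{R}(K)+\mb{S}(K+1)+\mb{W}(K)\bigr].
\]
As $\mb{R}(0)=\mb{0}$, we obtain
\begin{equation}\label{eq:R}
\mb{R}(K)=\sum_{t=0}^{K-1}\mb{Q}^{K-t}\bigl[\mb{S}(t+1)+\mb{W}(t)\bigr],
\end{equation}
whose Frobenius norm is at most $\gamma B$.

\section{Proof of Lemma~\ref{lem:lil}}\label{app:lil}
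Fix a unit vector $\mb{a}$. Put $N_K\triangleq\sum_{t<K}\mb{a}^T\bxi(t)$ and $V_K\triangleq\sum_{t<K}\E_t\{(\mb{a}^T\bxi(t))^2\}\le r_K$. Because $e^x\le1+x+x^2e^{|x|}/2$, the process $\exp(\lambda N_K-\lambda^2e^{\lambda D}V_K/2)$ is a supermartingale for each $\lambda>0$. By Ville's maximal inequality \cite{Ville}, a nonnegative supermartingale starting at $1$ ever reaches $e^c$ with probability at most $e^{-c}$. So, with probability at least $1-e^{-c}$,
\[
N_K\le\tfrac12\lambda e^{\lambda D}r_K+c/\lambda,\quad\forall K\ge1 .
\]

Let $\tau\triangleq\beta^{1/3}$. For $j\ge2$, take $\lambda=\lambda_j\triangleq\sqrt{2\tau^{-j}\log j}$ and $c=\tau\log j$. The failure probabilities $j^{-\tau}$ are summable. By the Borel--Cantelli lemma, there is an a.s.\ finite $j_0$ such that, whenever $j\ge j_0$ and $r_K\le\tau^{j+1}$,
\[
N_K\le\frac\tau2\bigl(e^{\lambda_jD}+1\bigr)\sqrt{2\tau^j\log j}\le\tau^2\phi(\tau^j).
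\]
The last step holds for large $j$ because $\lambda_j\to0$ and $\log\log\tau^j\sim\log j$. Given $K$, take the least $j\ge j_0$ with $r_K\le\tau^{j+1}$. Either $j=j_0$ or $\tau^j<r_K$, so
\[
N_K\le\tau^2\phi(r_K)+\tau^2\phi(\tau^{j_0}).
\]
By compactness of the sphere, there is a finite set of unit vectors $\mb{a}$ with $\|\mb{x}\|\le\tau\max_{\mb{a}}\mb{a}^T\mb{x}$ for all $\mb{x}$. Applying the last bound to each of them proves the lemma.

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
Apply Lemma~\ref{lem:lil} with $D=\sqrt n\Delta$ to $\mb{v}$ and to each $\mb{u}_i$. This gives an a.s.\ finite $C'$ such that, for all $t\ge1$,
\begin{equation}\label{eq:noise}
\begin{split}
\|\mb{m}_t\|&\le\beta\phi(r_t^{\mb{v}})+C',\\
\|\mb{M}_t\|_F&\le\sqrt n\,\bigl(\beta\phi(r_t^{\mb{U}})+C'\bigr).
\end{split}
\end{equation}
Bounding $\lambda_{\max}$ by the trace gives $r_t^{\mb{U}},r_t^{\mb{v}}\le n\Delta^2t/4$. Hence \eqref{eq:stage1} shows that $\bar z_{ii}(t)\to\omega_i$ a.s. A sequence of nonzero numbers with a nonzero limit is bounded away from zero, so \eqref{eq:eta} holds for some $\eta$.

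Substituting \eqref{eq:noise} into \eqref{eq:master} gives \eqref{eq:as}. Finally, $\phi(n\Delta^2t/4)=O(\sqrt{t\log\log K})$ uniformly in $t\le K$, so the right side of \eqref{eq:as} is $O(\sqrt{K\log\log K})$.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Use \eqref{eq:noise} along a sequence $\beta\downarrow1$. In \eqref{eq:master}, the part $p\|\mb{m}_K\|+b_2$ is bounded if $r_K^{\mb{v}}$ is bounded, and is at most $(1+o(1))p\,\phi(r_K^{\mb{v}})$ otherwise. The other part is at most
\[
h\Bigl(p\max_{t\le K}\|\mb{M}_t\|_F+b_1\Bigr)(1+\log K).
\]
If $r_K^{\mb{U}}$ is bounded, then $c_{\mb{U}}$ is finite by \eqref{eq:noise}, and this is at most $g\,c_{\mb{U}}(1+\log K)$. Otherwise it is at most $(1+o(1))g\,\phi(r_K^{\mb{U}})\log K$. Since $g>0$, bounded terms are absorbed in the factor $1+o(1)$, which proves the third column.

By \eqref{eq:const} and $\eta<1$, we have $g\le\eta^{-2}\varpi p$ and $g\,c_{\mb{U}}\le\Gamma$. This settles the comparison in the first two rows. For the last two, use also $aA+bB\le(a+b)\max\{A,B\}$ for $a,b\ge0$.

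\end{document}
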